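# Limits of heuristics for hierarchical scheduling: nearly tight error bounds under ETH for uniform machines and bounded integer processing times

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the hierarchical scheduling model of Dempster, Fisher, Jansen, Lageweg, Lenstra and Rinnooy Kan, uniform machines are bought before the processing times of $n$ jobs are revealed. The objective is machine cost plus expected makespan. Suppose that costs and speeds lie between positive constants, and that the processing times are independent draws from a fixed, nondegenerate, rational distribution on finitely many positive integers. The optimal value is then of order $\sqrt n$, and the known heuristic exceeds it by $O(1)$. We reduce this error to $O((\log\log n)^7/\log^2 n)$ in polynomial time. Our main result is that little more is possible. For every such distribution and suitable constant bounds on costs and speeds, no polynomial-time heuristic has error $O(n^{-a})$ with $a>0$ unless P = NP. Under the Exponential Time Hypothesis (ETH), the rate $1/\log^2 n$ is optimal up to a power of $\log\log n$.

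KEY WORDS & PHRASES: *two-stage stochastic programming, hierarchical scheduling, uniform machines, rate of convergence, absolute error, Exponential Time Hypothesis*

## 1. INTRODUCTION

A planner who must acquire resources before the workload is known will usually rely on an aggregate description of the work, and leave the details until they have been observed. Dempster et al. [3;4] proposed to judge such a procedure against the optimum of the underlying *stochastic program*. For two scheduling models they proved that simple procedures are *asymptotically optimal*. It is natural to ask how much faster a more elaborate procedure could converge.

We answer this question for their *uniform machine* model with a fixed distribution of bounded integer processing times. One first selects machines from a list of costs and speeds, and then schedules $n$ jobs on them. The optimal expected cost has order $\sqrt n$. Greedy selection followed by list scheduling comes within a constant of it [4, Theorem 5], so its relative error is $O(n^{-1/2})$. We show that, under ETH and for suitable constant bounds on costs and speeds, the best relative error that can be guaranteed in polynomial time is

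$$\frac{1}{\sqrt n\,\log^2 n},$$

up to a power of $\log\log n$. Assuming only P ≠ NP, we show that the exponent $1/2$ cannot be improved.

The analysis in [4] was extended to a general framework and to other objectives in [9;12;17]. When the machines are given in advance, convergence rates [8] and additive approximation schemes [2] are available for identical machines. For the selection of uniform machines, we know of no earlier polynomial-time heuristic with vanishing absolute error, and of no earlier lower bound on the attainable rate. The closest hardness result is [4, Lemma 4], a reduction from PARTITION that concerns the aggregate relaxation and uses large numbers. The #P-hardness results for stochastic programming [7] and stochastic scheduling [14] exploit the difficulty of computing an expectation.

Our lower bound has a different source. In our setting the objective is easy to approximate accurately, the second stage can almost always be solved exactly, and the problem with unit processing times is polynomially solvable. However, the usable capacity of a machine grows in integer steps, and the combined effect of this rounding on $\Theta(\sqrt n)$ machines has the same order as the standard deviation of the workload. Rounding is a familiar cause of nonconvexity in integer recourse models [16]. Here it is enough to encode MAX CUT.

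Section 2 solves the second stage and derives a formula for the objective. Section 3 presents the improved heuristic, and Section 4 proves the lower bound. Section 5 contains some remarks. The Appendix supplies the graphs used in the reduction.

## 2. INTEGER PROCESSING TIMES

Each machine $i$ in a given set $\mathcal M$ has a rational *cost* $c_i$ and *speed* $s_i$. For $M\subset\mathcal M$, let $c(M)$ and $s(M)$ be the total cost and speed. After $M$ has been chosen, the processing times $p=(p_1,\dots,p_n)$ are revealed. Job $j$ needs an uninterrupted period of length $p_j/s_i$ if it is assigned to machine $i$. With $C^*(M,p)$ the minimum makespan, the objective is

$$W(M)=c(M)+EC^*(M,p).$$

Let $M^*$ be a minimizer and $W^*=W(M^*)$. The *error* of a heuristic is its expected total cost minus $W^*$. Heuristics are deterministic, and polynomial time means polynomial in $n$ and in the length of the machine data.

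**ASSUMPTION A.** The $p_j$ are independent and have a fixed common distribution with rational probabilities. Its support is a finite set of at least two positive integers, with greatest common divisor 1.

**ASSUMPTION B.** There are positive constants with $c^L\le c_i\le c^U$ and $s^L\le s_i\le s^U$ for all $i$. The number $|\mathcal M|$ is polynomially bounded in $n$ and is $\Omega(n^{1/2+\xi})$ for a constant $\xi>0$.

The divisor condition can always be met by rescaling the speeds. Assumption B is the one made in [4]. Both assumptions hold throughout, and $n$ is sufficiently large.

By [4, Lemma 6(c)] and its proof, $s(M^*)$ and $W^*$ are $\Theta(\sqrt n)$. Call $M$ *regular* if $\sqrt n/\kappa\le s(M)\le\kappa\sqrt n$, where $\kappa$ is a sufficiently large constant. Let $\mu$ and $\sigma^2$ be the mean and variance of $p_j$. Since $W(M)\ge (c^L/s^U)s(M)+n\mu/s(M)$, every set with $W(M)\le W^*+1$ is regular.

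Put $P=\sum_jp_j$ and $r=\sigma\sqrt n$. The *capacity* of $M$ at time $T$ is

$$K_M(T)=\sum_{i\in M}\lfloor s_iT\rfloor .$$

Machine loads are integers, so $C^*(M,p)\ge\tau_M:=\min\{T:K_M(T)\ge P\}$.

**LEMMA 1.** *For regular $M$, a polynomial-time scheduling rule attains makespan $\tau_M$ with probability $1-e^{-\Omega(n)}$, and has expected makespan $E\tau_M+e^{-\Omega(n)}$.*

*Proof.* Let $p^U$ be the largest possible processing time. Choose $d_0\ge1$ such that every integer that is at least $d_0$ is a sum of possible processing times. A *kit* consists of $d_0+p^U$ jobs of each size. As $|M|=O(\sqrt n)$, with probability $1-e^{-\Omega(n)}$ we can put a kit on every machine. The remaining jobs form a pool. The numbers $b_i=\lfloor s_i\tau_M\rfloor$ are $\Omega(\sqrt n)$, so each exceeds the size of two kits.

Treat the machines in turn. Add pool jobs to machine $i$ until its load is at least $b_i+d_0$ or the pool is empty.

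- If the load reaches $b_i+d_0$, its excess over $b_i$ lies in $[d_0,d_0+p^U)$ and is therefore the size of a subset of the kit. Return that subset to the pool and proceed to the next machine.
- Otherwise stop, after moving the kit of machine $i$ to the next machine if the load exceeds $b_i$.

The last machine never has an excess, because all its predecessors are exactly full when it is treated and $\sum b_i\ge P$. Hence every final load is at most $b_i$.

If there are too few jobs to form the kits, use any schedule without idle time. Its makespan is $O(n)$. □

Let $\varphi$ be the standard normal density and $\Psi(x)=\int_x^\infty\varphi$. Define

$$g_M(T)=\frac{K_M(T)-n\mu}{r},\qquad T_M=\frac{n\mu}{s(M)},\qquad V(M)=c(M)+\int_0^\infty\Psi(g_M(T))\,dT .$$

For regular $M$ we have, uniformly in $T$,

$$g_M(T)=\frac{s(M)}r\,(T-T_M)+O(1),\qquad \frac{s(M)}r=\Theta(1).\tag{1}$$

**LEMMA 2.** *For regular $M$, $W(M)=V(M)+O(n^{-1/3})$, and $V(M)$ can be computed to within $1/n$ in polynomial time.*

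*Proof.* We have $E\tau_M=\int_0^\infty\Pr\{P>K_M(T)\}\,dT$. By the Berry–Esseen theorem, the integrand differs from $\Psi(g_M(T))$ by $O(n^{-1/2})$. We use this bound for $|T-T_M|\le\log n$. Outside that interval, (1) and Hoeffding's inequality show that both functions are within $e^{-\Omega((T-T_M)^2)}$ of $1_{T<T_M}$. Lemma 1 now gives the estimate. Inside the interval, $g_M$ is a step function with polynomially many steps, which gives the algorithm. □

The constant error of the heuristic in [4] does occur, even if its second stage is solved optimally. Take machines of speed 1 and cost $k^{-4}$, where $k$ is a fixed integer, and let $n\mu=k^4T^2$ with $T$ an integer. The greedy rule buys $m=k^4T$ machines. By the symmetry of the normal limit, $E\lceil P/m\rceil-T\to1/2$ as $n\to\infty$. Buying $k^3$ more machines costs $1/k$ and changes this limit to

$$E\left\lceil-\frac1k+\frac{\sigma Z}{k^2\sqrt\mu}\right\rceil,$$

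with $Z$ standard normal. This expression tends to 0 as $k\to\infty$. For large $k$, the error therefore exceeds $1/3$ for infinitely many $n$.

## 3. AN IMPROVED HEURISTIC

By Lemma 2, what matters is the shape of $K_M$ near $T_M$. We will guess this shape approximately, linearize the objective around the guess, and apply dynamic programming. Two classical ideas are used: monotone functions admit small nets in $L^2$ [1], and a dynamic program may keep one representative from each group of similar states [10]. The linearization makes the final error quadratic in the accuracy of the net.

Let $D=\lfloor\log n/\log\log n\rfloor$ and $L=\lceil\log D\rceil$. By trying $O(\sqrt n)$ values, we may assume that we know an integer $T_1$ with $|T_1+L-T_{M^*}|\le1$. For $A\subset\mathcal M$, call $K_A(T_1)$ the *level* of $A$, and put

$$h_A(t)=K_A(T_1+t)-K_A(T_1)\qquad(0\le t\le2L).$$

Then $h_A=\sum_{i\in A}h_i$ with $h_i(t)=\lfloor\{s_iT_1\}+s_it\rfloor$, where braces denote the fractional part. Also $0\le h_i\le\Lambda:=2Ls^U+1$.

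The *signature* of a nonempty set $A$ consists of its cardinality, its level, and the integers

$$z_l=\left\lfloor\frac{D\,h_A(t_l)}{\Lambda|A|}\right\rfloor,\qquad t_l=\frac{2Ll}{D^2}\quad(l=0,\dots,D^2).$$

The empty set has a signature of its own. The sequence $(z_l)$ is nondecreasing with values in $\{0,\dots,D\}$, so there are at most $(D^2+2)^D=n^{O(1)}$ such sequences. Hence there are polynomially many signatures. A signature determines the step function $\hat h_A$ that equals $\Lambda|A|z_l/D$ on $[t_l,t_{l+1})$.

Two machines belong to the same *group* if they agree in $\lfloor D^2s_i\rfloor$ and in $\lfloor D^2\{s_iT_1\}\rfloor$. There are $O(D^4)$ groups. Norms in this section are those of $L^2[0,2L]$.

**LEMMA 3.** *There is an $\eta=O(L^{3/2}/D)$ such that*

(a) *$\|h_A-\hat h_A\|\le\eta|A|/2$ for every $A$;*

(b) *$\|h_i-h_{i'}\|\le\eta$ whenever $i$ and $i'$ belong to the same group.*

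*Proof.* (a) Let $o_l$ be the increase of $h_A/(\Lambda|A|)$ from $t_l$ to $t_{l+1}$, so that $\sum o_l\le1$. On that interval, $0\le h_A-\hat h_A\le\Lambda|A|(1/D+o_l)$. Squaring and integrating gives $\|h_A-\hat h_A\|^2\le8L\Lambda^2|A|^2/D^2$.

(b) The arguments of the two floor functions differ by at most $(2L+1)/D^2<1$. So the functions differ by at most 1, and only on $O(L)$ intervals of length $O(L/D^2)$. □

The first stage heuristic tries every candidate for the signature of $M^*$. For a candidate with level $\ell$ and step function $\hat h$, it sets $\hat g=(\ell+\hat h-n\mu)/r$ and defines *modified costs*

$$\hat c_i=c_i-\frac1r\int_0^{2L}\varphi(\hat g(t))\,h_i(t)\,dt .$$

These are computed to within $1/(n|\mathcal M|)$, and we suppress the resulting $O(1/n)$ terms. The groups are placed at the leaves of a binary tree of height $O(\log D)$, and each node receives a list of sets.

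- At a leaf, the list contains a subset of the group of least modified cost for each attainable cardinality and level. Levels are polynomially bounded integers, so the standard knapsack recursion finds these subsets.
- At an inner node, we form all unions of one set from each child's list. For each signature that occurs, we keep a union of least modified cost.

Among all regular sets that appear at the root in any trial, the heuristic selects one with the smallest computed value of $V$. The second stage uses Lemma 1.

**THEOREM 1.** *Under Assumptions A and B, this heuristic runs in polynomial time and has error $O((\log\log n)^7/\log^2n)$.*

*Proof.* The number of trials and the lengths of the lists are polynomial. Consider the trial with the correct $T_1$ and signature. For a node of height $d$, let $A^*$ be the part of $M^*$ in the groups below it. We claim that its list contains a set $A$ with the same cardinality and level as $A^*$ and with

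$$\hat c(A)\le\hat c(A^*),\qquad\|h_A-h_{A^*}\|\le(d+1)\eta|A^*|.$$

At a leaf this follows from Lemma 3(b). At an inner node, take the union of the two sets provided by induction. The set kept for its signature has no greater modified cost, and by Lemma 3(a) the replacement changes $h$ by at most $\eta|A^*|$. This proves the claim.

Let $M$ be the set so obtained at the root. Equality of levels and cardinalities gives $|s(M)-s(M^*)|\le|M^*|/T_1=O(1)$. Thus $M$ is regular and $T_M=T_1+L+O(1)$. For both $A=M$ and $A=M^*$, (1) yields

$$V(A)=c(A)+T_1+\int_0^{2L}\Psi(g_A(T_1+t))\,dt+e^{-\Omega(L^2)} .$$

Since $|M^*|=O(r)$, both sets satisfy $\|g_A(T_1+\cdot)-\hat g\|=O(\eta\log D)$. Expand $\Psi$ around $\hat g$. As $\Psi'=-\varphi$ and $\Psi''$ is bounded,

$$V(A)=\hat c(A)+\text{const}+O(\eta^2\log^2D)+e^{-\Omega(L^2)},$$

with the same constant for both sets. Hence $V(M)\le V(M^*)+O(\log^5D/D^2)$, and Lemmas 1 and 2 complete the proof. □

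## 4. THE LOWER BOUND

We will encode a graph of size $N$ in a list of machines. Up to logarithmic factors, each binary choice shifts a fraction $1/N$ of the capacity steps by a time $1/N$. The machine costs cancel the first-order effect of this shift. The second-order effect is about $N^{-3}$ per choice and $N^{-2}$ in total. The function $\Psi$ is concave on the negative axis and convex on the positive axis. We use the concave part to make the choices at a vertex agree, and the convex part to make the choices on an edge differ. Taking $N$ slightly larger than $\log n$ will then match Theorem 1.

Let $\operatorname{unc}(G)$ be the minimum, over all bipartitions of the vertices of $G$, of the number of edges with both ends on the same side. A *half-edge* is an incident pair $e=(v,f)$ of a vertex and an edge, and $N$ denotes the number of half-edges. A *$\chi$-layout* of $G$ consists of a linear order of the vertices, a colouring of the vertices by $1,\dots,5$, and a partition of the edges into matchings numbered $1,\dots,\chi$. Each matching must join two distinct colour classes in an order-preserving way.

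The following consequence of known results is proved in the Appendix.

**LEMMA 4.** *There are constants $\Delta,\chi,\beta,\gamma>0$ and a polynomial-time map from 3SAT formulas with $\nu$ clauses to pairs $(G,U)$ with the following properties. The graph $G$ has degrees between 1 and $\Delta$, is given with a $\chi$-layout, and has $N=O(\nu\log^\beta\nu)$ half-edges. If the formula is satisfiable, then $\operatorname{unc}(G)\le U$. Otherwise $\operatorname{unc}(G)\ge U+\gamma N/\log N$.*

Fix such a graph, with $N$ sufficiently large. We first turn its half-edges into machine types, then solve a continuous selection problem for these types, and finally realize that problem by actual machines.

Let $\operatorname{rk}(v)$ be the rank of $v$ in the vertex order and $\operatorname{col}(v)$ its colour. Let $\operatorname{mat}(f)$ be the number of the matching that contains $f$, and $\operatorname{rk}(f)$ the rank of $f$ in that matching. For $e=(v,f)$ and $j\in\mathbb Z$, define

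$$B(e)=4\operatorname{rk}(v)+(42\chi+5)N\operatorname{col}(v),\qquad C(e)=\operatorname{rk}(f)+14N\operatorname{mat}(f),$$

$$X_j(e)=(1-j)B(e)+(1+j)C(e).$$

**LEMMA 5.** (a) *Two half-edges have the same value of $X_{-1}$ exactly when they share their vertex, and the same value of $X_1$ exactly when they share their edge. For $j\ne\pm1$, $X_j$ is injective.*

(b) *Number the half-edges $1,\dots,N$ by increasing $X_0$. Then each sequence $X_j(1),\dots,X_j(N)$ consists of at most $2\chi$ monotone runs, and*

$$|B(e+1)-B(e)|+|C(e+1)-C(e)|=O\big(X_0(e+1)-X_0(e)\big).$$

*Proof.* The statements about $X_{-1}=2B$ and $X_1=2C$ in (a) are immediate. Call $(\operatorname{col}(v),\operatorname{mat}(f))$ the *class* of $e$. At most $2\chi$ classes occur. Let $dB$ and $dC$ be the differences of $B$ and $C$ between two distinct half-edges. There are three cases.

- The colours differ. Then $|dB|\ge(42\chi+1)N\ge3|dC|+N$.
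- The colours agree and the matchings differ. Then $|dC|\ge13N\ge3|dB|+N$.
- The classes agree. Since the matching preserves order, $dB$ and $dC$ have the same sign, and $|dB|\ge4|dC|>0$.

For $j\ne\pm1$, the numbers $|1-j|$ and $|1+j|$ are within a factor 3 of each other. So one term of $(1-j)dB+(1+j)dC$ strictly dominates the other, which proves (a).

In the first two cases, the values of $X_0$ differ by at least $N$, with a sign that depends only on the classes. Hence each class is an interval of the numbering. By the third case, every $X_j$ is monotone on each class. The displayed estimate holds with constant 1 inside a class. It holds between classes because $B$ and $C$ are $O(N)$. □

For the rest of this section, put

$$L=\lceil\log N\rceil,\qquad\varepsilon=L^{-2},\qquad\lambda=\varepsilon/N,\qquad\delta=\varepsilon^2/N .$$

A *type* $i$ has a phase $a_i$ and a speed $s_i$. It describes a machine whose capacity steps occur at the times $a_i+j/s_i$ ($j\in\mathbb Z$), measured from an origin to be chosen later. Each half-edge $e$ gives two types, $e$ and $\bar e$:

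$$a_e=a_{\bar e}=\tfrac12+\lambda X_0(e),\qquad\frac1{s_e}=1+\lambda\,(C(e)-B(e)),\qquad\frac1{s_{\bar e}}=\frac1{s_e}+\varepsilon\lambda .$$

Write the time of the $j$th step as $j+a_i(j)$. Then

$$a_e(j)=\tfrac12+\lambda X_j(e),\qquad a_{\bar e}(j)=a_e(j)+\varepsilon\lambda j .\tag{2}$$

These numbers lie in $(\frac14,\frac34)$ for $|j|\le L+1$. The bounded function

$$\psi_i(t)=s_i\{t\}-\{s_i(t-a_i)\}$$

is the capacity gained by using a machine of type $i$ in place of $s_i$ machines of unit speed. Direct substitution gives

$$\psi_i(j+t)=1_{t\ge a_i(j)}-1+s_ia_i(j)\qquad(0\le t<1,\ |j|\le L).\tag{3}$$

Let $\|\cdot\|_j$ be the norm of $L^2[j,j+1]$. The next lemma will ensure that only exchanges between $e$ and $\bar e$ matter.

**LEMMA 6.** *There is a constant $\Gamma\ge1$, depending only on $\chi$, such that every function $A=\alpha_0+\sum_{e=1}^N\alpha_e\psi_e$ with real coefficients satisfies*

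$$\|A\|_j\le\Gamma(1+|j|)\,\|A\|_0\qquad(|j|\le L).$$

*Proof.* By (3), $A$ is a step function on $[0,1)$ with breakpoints $a_1<\dots<a_N$. Let $A_0,\dots,A_N$ be its successive values, and let $\ell_e=a_{e+1}-a_e$. Then $\alpha_e=A_e-A_{e-1}$ and

$$\|A\|_0^2\ge\tfrac14(A_0^2+A_N^2)+\sum_{e=1}^{N-1}\ell_eA_e^2 .$$

Summation by parts gives

$$A-\alpha_0=A_N\psi_N-A_0\psi_1+\sum_{e=1}^{N-1}A_e(\psi_e-\psi_{e+1}).$$

On $[j,j+1)$, the function $\psi_e-\psi_{e+1}$ is a constant plus or minus the indicator of the interval between $j+a_e(j)$ and $j+a_{e+1}(j)$. By Lemma 5(b), both the constant and the length of the interval are $O((1+|j|)\ell_e)$, and almost every point lies in at most $4\chi$ of the intervals. The last sum therefore has norm at most

$$O(1+|j|)\Big(\sum\ell_e|A_e|+\big(\sum\ell_eA_e^2\big)^{1/2}\Big)=O(1+|j|)\,\|A\|_0,$$

where we used $\sum\ell_e\le1$. Thus $\|A-\alpha_0\|_j=O(1+|j|)\|A\|_0$. The case $j=0$ gives $|\alpha_0|=O(\|A\|_0)$, and the lemma follows. □

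Most of the selected machines will have unit speed. Their number will be about $Jr$, for a constant $J$. With this in mind, define for bounded $u$

$$H(y,u)=\frac yJ+\int_{-\infty}^\infty\Big(\Psi\big(y+J\lfloor t\rfloor+u(t)\big)-1_{t<0}\Big)\,dt .$$

The function $H_0(y)=H(y,0)$ has period $J$, and $H_0'(y)=1/J-\sum_j\varphi(y+Jj)$. On $[-J/2,J/2]$, the terms with $j\neq0$ contribute $e^{-\Omega(J^2)}$ to this sum and to its derivative. For large $J$, the function $H_0'$ therefore has exactly two zeros $\pm y_0$ in that interval, with $y_0\sim\sqrt{2\ln J}$ and $\varphi(y_0)\sim1/J$. The minimum of $H_0$ is at $y_0$. Put

$$w_j=\Psi''(y_0+Jj)=(y_0+Jj)\,\varphi(y_0+Jj).$$

For $j\ge1$ we have $-w_{-j}/w_j=e^{2Jjy_0}(Jj-y_0)/(Jj+y_0)$. We can thus fix an integer $J$, independent of $G$, so large that

$$\sum_{j\ne0}\varphi(y_0+Jj)\le\frac{\varphi(y_0)}{32},\qquad\sum_{j\ne0}(1+|j|)^2|w_j|\le\frac{w_0}{32\Gamma^2},\qquad-w_{-j}\ge4w_j>0\quad(j\ge1).\tag{4}$$

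Implied constants may from now on depend on $J$. Since $H_0''(y_0)=\sum_jw_j>0$,

$$H_0(y)-H_0(y_0)=\Omega\big((y-y_0)^2\big)\qquad\text{on }Y=[y_0-J/2,\,y_0+J/2].\tag{5}$$

For $y\in Y$ and $|u|\le1$, the first three derivatives of $\Psi$ at $y+Jj+u$ are $O(e^{-j^2})$. This justifies the expansions of $H$ below.

To fix the time origin, we will add a family of slow machines, whose average contribution is

$$\psi_0(t)=4\int_{1/4}^{1/2}\big(s\{t\}-\{st\}\big)\,ds .$$

For a vector $x\in[0,2\delta]^{2N}$ indexed by the types, put $u_x=\varepsilon\psi_0+\sum_ix_i\psi_i$. Note that $\sum_ix_i\le4\varepsilon^2$.

Let $x^\circ$ have all its coordinates equal to $\delta$, and let $y^\circ$ minimize $H(\cdot,u_{x^\circ})$ on $Y$. The first two derivatives of this function are within $O(\varepsilon)$ of those of $H_0$. By (5), $y^\circ=y_0+O(\varepsilon)$, and the minimum is unique and nondegenerate. With $g^\circ(t)=y^\circ+J\lfloor t\rfloor+u_{x^\circ}(t)$, stationarity reads

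$$\int\varphi(g^\circ(t))\,dt=1/J.\tag{6}$$

Define *prices* $\pi_i=\int\varphi(g^\circ(t))\psi_i(t)\,dt=O(1)$. The continuous problem is to minimize

$$F(x,y,k)=\sum_i\pi_ix_i+H\big(y,u_x(k+\cdot)\big)$$

over $x\in[0,2\delta]^{2N}$, $y\in Y$ and $k\in\mathbb Z$. Let $F^*$ be the infimum, and let $F^\circ=F(x^\circ,y^\circ,0)$.

**LEMMA 7.** *If $F(x,y,k)\le F^\circ$, then $k=0$ and $y=y_0+O(\varepsilon)$. In particular, $F^*$ is attained.*

*Proof.* Let $\rho(k)=\int_k^{k+1}\psi_0$. For $k=-2,-1,0,1$, its values are $-\frac14,-\frac58,0,-\frac38$. The integral of $\{z\}-\frac12$ over any interval has absolute value at most $\frac18$, so

$$\Big|4\int_{1/4}^{1/2}\big(\{st\}-\tfrac12\big)\,ds\Big|\le\frac1{2|t|}.$$

Hence $|\rho(k)+\frac5{16}|\le\frac14$ for all other $k$. In summary, $\rho(0)=0$ and $-1\le\rho(k)\le-\frac1{16}$ for $k\ne0$.

Expansion to first order gives, uniformly in $x$, $y$ and $k$,

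$$F(x,y,k)=H_0(y)-\varepsilon\sum_j\varphi(y_0+Jj)\,\rho(k+j)+O\big(\varepsilon|y-y_0|+\varepsilon^2\big).$$

By (4), the sum is at least $-\varphi(y_0)/32$ for $k=0$. It is at most $-\varphi(y_0)/16$ for $k\ne0$. From $F(x,y,k)\le F^\circ\le F(x^\circ,y_0,0)$ and (5), we obtain

$$(y-y_0)^2+\varepsilon\,1_{k\ne0}=O\big(\varepsilon|y-y_0|+\varepsilon^2\big).$$

This forces first $y-y_0=O(\varepsilon)$ and then $k=0$. □

Let $w_*=\sum_{2\le|j|\le L}|j|\,w_j$, which is negative by (4), and put $Q_0=w_{-1}\sum_v\deg(v)^2+w_*N$.

**LEMMA 8.** $\displaystyle F^*=F^\circ+\frac{\varepsilon^6}{2N^3}\Big(Q_0+4w_1\operatorname{unc}(G)+O(\varepsilon N)\Big).$

*Proof.* By Lemma 7 we may take $k=0$ and $y=y_0+O(\varepsilon)$. Put $z=y-y^\circ+\sum_i(x_i-\delta)\psi_i$. By (6) and the choice of the prices,

$$F(x,y,0)-F^\circ=\int\big(\Psi(g^\circ+z)-\Psi(g^\circ)+\varphi(g^\circ)z\big)\,dt=\tfrac12\int w(t)\,z(t)^2\,dt,\tag{7}$$

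where Taylor's theorem gives $w(t)=w_j+O(\varepsilon e^{-j^2})$ on $[j,j+1)$. The intervals with $|j|>L$ contribute $O(e^{-L^2})$, which is smaller than every fixed power of $1/N$. We omit them.

Write $x_{\bar e}=\delta(1+\omega_e)$ and $x_e+x_{\bar e}=\delta(2+\alpha_e)$, so that $|\omega_e|\le1$. Let $\alpha_0=(y-y^\circ)/\delta$. With $A$ as in Lemma 6,

$$z/\delta=A+\sum_e\omega_e(\psi_{\bar e}-\psi_e).$$

Let $I_{j,e}$ be the interval between $j+a_e(j)$ and $j+a_{\bar e}(j)$. By (2) and (3), on $[j,j+1)$ we have

$$z/\delta=A'+\Xi,\qquad\Xi=-\operatorname{sgn}(j)\sum_e\omega_e1_{I_{j,e}},$$

where $A'-A$ is a constant of size $O(N\varepsilon\lambda(1+|j|))=O(\varepsilon^2(1+|j|))$.

For fixed $j$, the intervals $I_{j,e}$ have length $\varepsilon\lambda|j|\le\lambda$ and extend in the same direction from points of the grid $j+\frac12+\lambda\mathbb Z$. Lemma 5(a) says which of them coincide, and the others do not overlap. As the degrees are bounded, $\|\Xi\|_j^2=O(\varepsilon^2|j|)$. Moreover, $\sum_jw_j\|\Xi\|_j^2=\varepsilon\lambda\,Q(\omega)$, where

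$$Q(\omega)=w_{-1}\sum_v\Big(\sum_{e\text{ at }v}\omega_e\Big)^2+w_1\sum_f\Big(\sum_{e\text{ in }f}\omega_e\Big)^2+w_*\sum_e\omega_e^2 .$$

Next we bound the cross terms. The function $A'$ is constant on each grid cell, and $\Xi$ is supported on at most a fraction $\varepsilon|j|$ of any cell. With $m_j=\sup_{[j,j+1)}|w|$, the Cauchy–Schwarz inequality gives

$$2\Big|\int_j^{j+1}wA'\Xi\Big|\le2m_j\sqrt{\varepsilon|j|}\,\|A'\|_j\|\Xi\|_j\le m_j\big(\|A'\|_j^2+O(\varepsilon^3j^2)\big).\tag{8}$$

On $[0,1)$ we have $\Xi=0$ and $w\ge w_0/2$. Consequently,

$$\int w\,(A'+\Xi)^2\ge\varepsilon\lambda\,Q(\omega)+\frac{w_0}2\|A'\|_0^2-2\sum_{j\ne0}m_j\|A'\|_j^2-O(\varepsilon^3).$$

By Lemma 6 and the bound on $A'-A$, the two middle terms add up to at least

$$\Big(\frac{w_0}4-4\Gamma^2\sum_{j\ne0}(1+|j|)^2m_j\Big)\|A\|_0^2-O(\varepsilon^4).$$

By (4), the coefficient is at least $w_0/8-O(\varepsilon)>0$. Hence

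$$F(x,y,0)-F^\circ\ge\tfrac12\delta^2\big(\varepsilon\lambda\,Q(\omega)-O(\varepsilon^3)\big).\tag{9}$$

Conversely, for any $\omega\in[-1,1]^N$ it is feasible to set all the $\alpha$'s to zero. Then $A=0$, and (8) shows that (9) holds with equality up to a term $O(\delta^2\varepsilon^3)$.

It remains to minimize $Q$ on $[-1,1]^N$. Suppose that the variables at a vertex of degree $d$ have sum $S$. Replace them all by the sign of $S$, taking $+1$ if $S=0$. Their total absolute change is $d-|S|$. The first term of $Q$ decreases by $|w_{-1}|(d^2-S^2)\ge|w_{-1}|(d-|S|)$. The second increases by at most $4w_1(d-|S|)$, and the third does not increase. By (4), $Q$ does not increase.

So some minimizer assigns one sign to each vertex. For such a point, $Q$ equals $Q_0$ plus $4w_1$ for each edge whose ends have equal signs. Thus $\min Q=Q_0+4w_1\operatorname{unc}(G)$. Substituting the values of $\delta$ and $\lambda$ proves the lemma. □

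We can now construct the scheduling instance. Let $n\ge N^4$ be arbitrary, and put

$$T_0=\Big\lfloor\frac{n\mu}{Jr}\Big\rfloor,\qquad q=\frac{T_0^2}{n\mu},\qquad R=\lceil n^{1/4}\rceil,\qquad R'=\lceil\varepsilon r\rceil .$$

A machine with *phase* $a$ and *nominal speed* $s$ receives the actual speed $s'=\lceil s(T_0+a)\rceil/(T_0+a)$. Then

$$s'=s+O(n^{-1/2}),\qquad\{s'(T_0+t)\}=\{s'(t-a)\}.\tag{10}$$

The set $\mathcal M$ consists of the following machines. In the last column, $s'$ is always the actual speed.

| Machines | Number | Speed | Cost |
|---|---|---|---|
| plain | $n$ | $1$ | $q$ |
| tuning | $R$ | $1+l/R$, for $0\le l<R$ | $qs'$ |
| slow | $R'$ | nominal $\frac14+\frac l{4R'}$, for $1\le l\le R'$; phase 0 | $qs'/2$ |
| each type $i$ | $\lfloor2\delta r\rfloor$ | nominal $s_i$; phase $a_i$ | $qs'+\pi_i/r$ |

All speeds lie in $[\frac14,2]$. Since $q\to q_\infty=\mu/(J\sigma)^2$, all costs lie in $[q_\infty/10,\,3q_\infty]$. Also $n\le|\mathcal M|\le2n$. So Assumption B holds with constants that depend only on the distribution.

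Quadrature and bisection determine $y^\circ$, the prices, $F^\circ$ and $Q_0$ to within any fixed power of $1/n$ in time $n^{O(1)}$. We round the costs to multiples of $n^{-2}$. This changes every objective value by $O(1/n)$, and we suppress that term.

Let $\mathcal S$ be the set of slow machines, and put $V_0=2T_0-\frac q2s(\mathcal S)$.

**LEMMA 9.** *For this instance, $W^*=V_0+F^*+O(n^{-1/5})$.*

*Proof.* Let $M$ be regular. Let $rx_i$ be its number of machines of type $i$, and put $\theta=T_M-T_0$ and $J'=s(M)/r$. Choose the integer $k$ so that $y=J(k-\theta)$ lies in $Y$. By the definition of $g_M$,

$$g_M(T_0+t)=J'(\lfloor t\rfloor-\theta)+u_M(t),\qquad u_M(t)=\frac1r\sum\big(s'\{t\}-\{s'(T_0+t)\}\big),$$

where the sum runs over the actual speeds of the machines in $M$. Plain machines contribute zero to $u_M$. Also $qs(M)+T_M=2T_0+\theta^2/T_M$. Therefore

$$\begin{aligned}V(M)={}&V_0+\frac q2\,s(\mathcal S\setminus M)+\frac{\theta^2}{T_M}\\&+\sum_i\pi_ix_i+\frac yJ+\int_{-T_0-k}^\infty\Big(\Psi\big(J'(\lfloor t\rfloor+y/J)+u_M(k+t)\big)-1_{t<0}\Big)\,dt .\end{aligned}\tag{11}$$

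The second line is $O(1)$. We claim that it equals $F(x,y,k)+O(n^{-1/5})$ whenever

$$|\mathcal S\setminus M|=O(1)\quad\text{and}\quad\theta=O(n^{1/4}).\tag{12}$$

Under (12), $J'=J+O(n^{-1/4})$ and $k=O(n^{1/4})$. The range $|t|>\log n$ is negligible in both integrals. On any unit interval within $|t|\le\log n+1$, we compare $u_M(k+\cdot)$ with $u_x(k+\cdot)$ in $L^1$. We use the fact that perturbing the argument of $\{s(t-a)\}$ by at most $\zeta$ changes that function by $O(\zeta)$ in this norm.

- The tuning machines and the missing slow machines contribute $O(n^{-1/4})$.
- By (10), replacing actual by nominal speeds contributes $O(n^{-1/4})$.
- Replacing each slow machine by the average over its speed interval, of length $1/(4R')$, contributes $O((R'/r)\cdot n^{1/4}/R')=O(n^{-1/4})$ in total. The resulting term is $(R'/r)\psi_0$, and $R'/r=\varepsilon+O(1/r)$.

Since $\Psi$ is Lipschitz, the total discrepancy is $O(n^{-1/4}\log^2n)$. This proves the claim.

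Now let $(x,y,0)$ minimize $F$. Select all slow machines and $\lfloor rx_i\rfloor$ machines of each type $i$. Their total speed is $O(\varepsilon r)$. Add plain machines and one tuning machine so that the total speed is within $1/R$ of $n\mu/(T_0-y/J)$. The resulting set $M$ is regular and has $\theta=-y/J+O(n^{-1/4})$ and $k=0$. The rounding changes $x$ by $O(N/r)=O(n^{-1/4})$ in total. By (11) and the claim, $V(M)\le V_0+F^*+O(n^{-1/5})$. Lemma 2 gives the same upper bound for $W^*$.

In particular, $V(M^*)\le V_0+O(1)$. The two terms after $V_0$ in (11) are nonnegative, so $M^*$ satisfies (12). The claim then yields $V(M^*)\ge V_0+F^*-O(n^{-1/5})$, and Lemma 2 completes the proof. □

The Exponential Time Hypothesis implies, by the sparsification lemma, that 3SAT with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [11]. Lemmas 4, 8 and 9 lead to our main result.

**THEOREM 2.** *For every distribution satisfying Assumption A there are constants $c^L,c^U>0$ such that the following holds on the instances with $c^L\le c_i\le c^U$, $\frac14\le s_i\le2$ and $n\le|\mathcal M|\le2n$.*

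(a) *Unless P = NP, no polynomial-time heuristic has error $O(n^{-a})$ for any $a>0$.*

(b) *Under ETH, no polynomial-time heuristic has error $O\big((\log n)^{-2}(\log\log n)^{-b}\big)$, where $b$ is an absolute constant.*

*Both statements remain true if the second stage is solved optimally at no computational cost.*

*Proof.* Given a formula, construct $(G,U)$ and the instance above. By Lemmas 8 and 9,

$$W^*=V_0+F^\circ+\frac{\varepsilon^6}{2N^3}\Big(Q_0+4w_1\operatorname{unc}(G)+O(N/\log^2N)\Big)+O(n^{-1/5}).$$

The two cases of Lemma 4 differ in the main term by $\Omega(\zeta)$, where $\zeta=N^{-2}(\log N)^{-13}$. The first error term contributes $o(\zeta)$.

Run the first stage of a heuristic whose error is at most $\eta(n)=o(1)$. Whatever its second stage is, its set $M$ satisfies $W^*\le W(M)\le W^*+\eta(n)$, and so is regular. By Lemma 2, computing $V(M)$ determines $W^*$ to within $\eta(n)+O(n^{-1/3})$. Satisfiability is therefore decided in time polynomial in $n$ and $\nu$, provided that

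$$\eta(n)+n^{-1/5}=o(\zeta).\tag{13}$$

For (a), take $n=N^d$ with an integer $d>\max\{10,2/a\}$. Then (13) holds and the running time is polynomial in $\nu$.

For (b), take $n=2^{\lceil N/L^{\beta+1}\rceil}$. Since $N=O(\nu\log^\beta\nu)$, the running time is $2^{o(\nu)}$. Moreover,

$$\zeta=\Theta\big((\log n)^{-2}(\log\log n)^{-2\beta-15}\big),$$

so (13) holds with $b=2\beta+16$. □

Since $W^*=\Theta(\sqrt n)$, Theorems 1 and 2 give the statements on relative error made in Section 1.

## 5. CONCLUDING REMARKS

The randomness of the workload is essential for Theorem 2. If all processing times equal 1, the optimal makespan is one of the values $T=l/s_i$ with $l\le n$. For each of these, a cheapest set with $K_M(T)\ge n$ is found by the knapsack recursion, so the problem is solvable exactly in polynomial time. If instead each processing time is 1 or 2 according to a fair coin, Theorem 2 applies. The reduction does not rely on large numbers, since all costs and speeds are ratios of integers of size $n^{O(1)}$.

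Three questions remain. First, our bounds differ by a power of $\log\log n$. Second, the lower bound uses a particular range of costs, chosen to make $J$ large, whereas Theorem 1 holds for every range. We have not shown that every nondegenerate range of costs and speeds is hard. Third, both theorems depend on the integrality of the processing times, and they do not determine the best rate for distributions with a density.

## APPENDIX

We prove Lemma 4. Dinur's PCP theorem of quasilinear length [5], followed by the linear-size reductions to bounded-degree MAX CUT of Papadimitriou and Yannakakis [15], gives the following.

*There are constants $\Delta\ge2$ and $\gamma_0>0$ and a polynomial-time map from 3SAT formulas with $\nu$ clauses to pairs $(G_0,U)$. Here $G_0$ is a loopless multigraph of maximum degree at most $\Delta$ with $m\le\nu(\log\nu)^{O(1)}$ edges. If the formula is satisfiable, then $\operatorname{unc}(G_0)\le U$. Otherwise $\operatorname{unc}(G_0)\ge U+\gamma_0m$.*

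Marx [13] combined this PCP theorem with ETH to bound the running time of approximation schemes, and we use it in the same way. Dujmović and Wood [6] showed that subdividing each edge logarithmically often yields layouts with a bounded number of tracks. We give a direct construction of the variant that we need.

Delete the isolated vertices of $G_0$. Number the edges $0,\dots,m-1$, and call one half of each edge *first* and the other *second*. Let $d=\lceil\log_2m\rceil+1$. The vertices of $G$ are arranged in ordered layers $0,\dots,d$. Layer 0 consists of the vertices of $G_0$. Every other layer contains one copy of each half-edge of $G_0$.

Layer 1 is sorted by incident vertex. Layer $l+1$ is obtained from layer $l$ by a stable sort on the $l$th least significant bit of the edge number. This is a radix sort, so the two halves of each edge are adjacent in layer $d$. The vertex order of $G$ lists the layers one after another. The edges of $G$ are of the following kinds.

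1. Each vertex in layer 0 is joined to its half-edges in layer 1. For each $i\le\Delta$, the edges that go to the $i$th half-edge of a vertex form one kind.
2. Each copy in layer $l$, for $1\le l<d$, is joined to the corresponding copy in layer $l+1$. These edges form two kinds, according to the value of the bit that is sorted on.
3. The two halves of each edge are joined in layer $d$. These edges form one kind.

Within each kind, the map from the earlier end of an edge to its later end is strictly increasing. For the kinds in item 2, this follows from the stability of the sort and the order of the layers.

Give layer 0 one colour. Colour every other vertex by the parity of its layer and by whether it is a first or a second half. This is a proper colouring with five colours. Splitting each kind by the ordered pair of end colours gives a $\chi$-layout with $\chi=20(\Delta+3)$.

Each edge of $G_0$ has become a path of odd length $2d+1$. If the ends of such a path are on opposite sides, all its edges can be cut. If they are on the same side, at least one edge is uncut, and exactly one can be achieved. Hence $\operatorname{unc}(G)=\operatorname{unc}(G_0)$. Finally, $N=2m(2d+1)$, so $N\le\nu(\log\nu)^{O(1)}$ and $\gamma_0m=\Omega(N/\log N)$. □
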